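# Fully Dynamic Regularized Maximization with a Multiplicative Guarantee: A Dichotomy at Gross Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized submodular maximization asks for at most $k$ elements whose utility $f$ minus cost $\ell$ is as large as possible. The known fully dynamic guarantee has the form $\rho f(O)-\ell(O)$, which is vacuous once the cost of an optimum $O$ exceeds a $\rho$ fraction of its utility. We ask when the profit $f-\ell$ itself can be approximated. For every gross substitutes utility, we maintain a $(1-\epsilon)$ fraction of the optimal profit under insertions, deletions and cost changes. The algorithm makes $\mathrm{poly}(\log n,1/\epsilon)$ value queries per update in the worst case, and succeeds with high probability against an adaptive adversary. We also show that gross substitutes is the exact boundary among utility classes that contain the unit-demand functions and are closed under merging and minors. If such a class contains one submodular function that is not gross substitutes, then it contains a positive multiple of every normalized monotone function, and any constant ratio requires exponentially many queries. Finally, a polynomial dependence on $1/\epsilon$ is necessary in the worst-case bound.

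## 1 Introduction

Many selection tasks weigh the utility of a set against the price of its members. Regularized submodular maximization models them by the objective $F=f-\ell$, where $f$ is monotone submodular and $\ell$ is modular. In general no efficient algorithm approximates $F$ within a constant factor. The literature therefore proves bounds of the form $F(S)\ge\rho f(O)-\ell(O)$ (Sviridenko et al., 2017; Harshaw et al., 2019).

Anonymous (2027) brought this problem to the fully dynamic setting. Their algorithm, BATCHREG, attains $\rho=(3-\sqrt5)/2-\epsilon$ with polylogarithmic expected amortized query complexity against an oblivious adversary. For general utilities, $\rho$ cannot exceed $1/2$ at this complexity (Chen & Peng, 2022). Even the best possible coefficient would thus promise nothing when costs consume half of the utility. This raises a different question: *for which utilities can a dynamic algorithm approximate the profit itself?*

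A natural candidate is the class of *gross substitutes* (Kelso & Crawford, 1982), for which the offline greedy algorithm maximizes $f-\ell$ under every cost vector. The class includes weighted matroid rank functions, concave rewards on the counts in a hierarchy of categories, and the value of a best assignment of the selected elements to slots. Offline tractability does not settle the dynamic question. A single update can change the order and the gains of all greedy choices, and we show that restoring an exact optimum can take $\Omega(k)$ queries.

**Our Contributions.**

- **An approximation scheme (Theorem 5.7).** For gross substitutes utilities, our algorithm EXCHANGEREG maintains $F(S_t)\ge(1-\epsilon)F(O_t)$, however small the profit is relative to the costs. Its polylogarithmic query bound holds for every update, and the adversary may see all past random choices. To our knowledge, no such scheme was known for this class even when $\ell=0$.
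- **A dichotomy (Theorem 6.1 and Corollary 6.2).** Consider a class that contains the unit-demand utilities and is closed under merging and minors. Either all its submodular members are gross substitutes, or every constant ratio for them needs $2^{\Omega(k)}$ queries.
- **A lower bound for high accuracy (Theorem 6.3).** Even for assignment utilities, some update needs $\Omega(\min\{k,\epsilon^{-1/2}\})$ queries.

Coverage functions are not gross substitutes in general, so our scheme does not replace BATCHREG on them. We count value queries rather than running time, and we have not optimized the exponents.

**Technical Overview.** Let $\mu_j$ be the increase in optimal profit when the size bound grows from $j-1$ to $j$. For gross substitutes, one update shifts the sequence $(\mu_j)$ by at most one position. Its first few terms can change completely, but the terms near position $r$ tolerate about $\epsilon r$ updates. We therefore build the solution from blocks of geometrically increasing sizes, and recompute each block at a frequency inversely proportional to its size.

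The first difficulty is to find candidates for a block without scanning all active elements. We maintain a hierarchy from which a fresh sample of size $\widetilde O(r)$ nearly preserves $\mu_1,\dots,\mu_r$. Errors are measured by a shift in position together with an additive loss. The shift absorbs deleted elements, whose values may be far larger than the current optimum.

The second difficulty is that the blocks are computed at different times. When costs are high, a new element can make an expensive member of an old block redundant and destroy the entire profit. We cannot afford to inspect the old block. Our main tool is a deterministic procedure that reconciles an arbitrarily large block with $d$ new elements using $\widetilde O(d)$ queries. It discards whole groups of elements, and its losses add up over successive repairs rather than multiply. Passing the best candidates from each scale to the next keeps $d$ small relative to the block.

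## 2 Related Work

**Regularized and Dynamic Submodular Maximization.** The coefficient $(3-\sqrt5)/2$ first appeared in streaming algorithms (Kazemi et al., 2021; Nikolakaki et al., 2021). Without costs, the dynamic ratio $1/2-\epsilon$ is due to Monemizadeh (2020), Lattanzi et al. (2020) and Banihashem et al. (2023). Banihashem et al. (2026) obtain polylogarithmic updates under a matroid constraint. The closest work to ours is Anonymous (2027), whose problem and record convention we adopt.

**Gross Substitutes.** Fujishige & Yang (2003) identified gross substitutes with M$^\natural$-concave set functions, which are closely related to valuated matroids (Dress & Wenzel, 1990). Paes Leme (2017) surveys the offline algorithms. Lemma 5.1 collects standard consequences of the exchange property. Our dichotomy is a computational counterpart of the maximal domain theorem of Gul & Stacchetti (1999) for Walrasian equilibria. Its closure operations are those studied by Hatfield & Milgrom (2005) and Lehmann et al. (2006), and its proof uses a dummy item as in Nisan (2000).

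**Techniques.** We use decreasing thresholds (Badanidiyuru & Vondrák, 2014), filtering by a random sample (Karger et al., 1995; Kumar et al., 2015), and rebuilding in the background (Overmars & van Leeuwen, 1981). Lazy recomputation and the combination of solutions across weight scales appear in dynamic matching (Gupta & Peng, 2013; Bernstein et al., 2025). There, conflicts can be read from the graph. Here they must be located through the value oracle.

## 3 Preliminaries

Write $F(X\mid A)=F(X\cup A)-F(A)$, and write $X+e$ and $X-e$ for adding and removing an element. A *valuation* is a normalized monotone set function on a finite set.

**Definition 3.1 (Gross substitutes).** *A real-valued set function $F$ has the* exchange property *if, for all sets $X,Y$ and all $x\in X\setminus Y$,*
$$F(X)+F(Y)\le\max\Big\{F(X-x)+F(Y+x),\ \max_{y\in Y\setminus X}\big[F(X-x+y)+F(Y+x-y)\big]\Big\}.\tag{1}$$
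*A valuation is* gross substitutes *if it has this property.*

Property (1) implies submodularity. It is preserved by subtracting a modular function and by passing to $F(\cdot\mid A)$. We use three published facts. The first two hold whenever (1) does (Murota & Shioura, 2018), and the third is due to Reijnierse et al. (2002).

- **(E1)** If $|X|<|Y|$, some $y\in Y\setminus X$ satisfies $F(X)+F(Y)\le F(X+y)+F(Y-y)$.
- **(E2)** If $|X|=|Y|$ and $x\in X\setminus Y$, some $y\in Y\setminus X$ satisfies $F(X)+F(Y)\le F(X-x+y)+F(Y+x-y)$.
- **(E3)** A submodular valuation $f$ is gross substitutes if and only if, for all $A$ and distinct $x,y,z\notin A$, the function $v=f(\cdot\mid A)$ satisfies $v(xy)+v(z)\le\max\{v(xz)+v(y),\,v(yz)+v(x)\}$.

The utility $f$ is fixed in advance. An update inserts an inactive item together with its cost, or deletes an active item. A cost change consists of two updates. The algorithm may query $f$ on any set of items inserted so far, including deleted ones. Each insertion creates a new *record*, so a record is active during one interval of time. If $f$ is gross substitutes, then $F=f-\ell$ has the exchange property on records (Appendix A.1). From now on, elements are records.

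Let $V_t$ be the active set after $t$ updates, with $V_0=\varnothing$. We are given a bound $n\ge\max\{k,2\}$ on $|V_t|$. Let $O_t$ maximize $F$ over the subsets of $V_t$ of size at most $k$. An *adaptive* adversary chooses each update knowing all earlier random choices of the algorithm.

## 4 Algorithm for Gross Substitutes Utilities

Fix an accuracy $\epsilon\in(0,1/10]$ and a failure parameter $\zeta\in(0,1/10]$. Let $L$ be the smallest power of two that is at least $c\log_2(n/(\epsilon\zeta))$, where $c$ is a sufficiently large absolute constant. Let $\delta$ be the largest power of two that is at most $\epsilon/L^4$, and set
$$m=8L^2/\delta,\qquad \Lambda=L^2m/\delta^2 .$$
Let $\bar k$ be the smallest power of two that is at least $k$. A *rank* is one of the numbers $1,2,4,\dots,\bar k$.

### 4.1 Algorithm for a Fixed Value of $H$

We first describe an instance that receives only elements with $F(e)\le H$. In this subsection, $t$ and $V_t$ refer to the updates received by that instance. Put $\theta=\delta H/k$ and $h=\lceil\log_{1+\delta}(k/\delta)\rceil=O(L/\delta)$.

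**Threshold Lists.** GREEDY$(P,r)$ scans $P$ in a fixed order once for each threshold $H(1+\delta)^{-j}$, $j=1,\dots,h$. It selects an element whenever its marginal gain under $F$ reaches the current threshold, and it stops after $r$ selections.

The result is a list $\Sigma=((e_1,\tau_1),\dots,(e_r,\tau_r))$, where $\tau_i$ is the threshold at which $e_i$ was selected. Unused positions are blank and have $\tau_i=0$. Let $\Sigma_i$ be the set of elements in the first $i$ positions. The list *dominates* an element $e$ if
$$F(e\mid\Sigma_{i-1})\le(1+\delta)\tau_i+\theta\qquad\text{for all } i\le r.\tag{2}$$

The list dominates every element of $P$. Indeed, an element outside $\Sigma_{i-1}$ was rejected in the last completed pass, if there is one, and otherwise $F(e)\le H$ suffices. Computing the list takes $O(h|P|)$ queries. Testing (2) takes $O(h)$ queries, because only the first position with each value of $\tau_i$ needs to be checked.

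**Scheduling.** A *pipeline of rate $\beta$*, where $\beta<1$ is a power of two, has stages $0,1,\dots$ with periods $p_i=\max\{1,\beta2^i/4\}$. At each positive time $t$ divisible by $p_i$, stage $i$ starts to compute a new *version*. Its inputs are $V_t$ and its *parent*, the latest finished version of stage $i+1$. It makes all its random choices at time $t$, and spreads its queries evenly over the updates $t,\dots,t+p_i-1$. Within an update, higher stages are served first. At time $0$ every stage has a finished empty version.

The *current chain* consists of the latest version of stage $0$ and its ancestors. Their starting times satisfy $t=t_0\ge t_1\ge\cdots$ and $t_i-t_{i+1}\le2(p_{i+1}-1)$. Hence
$$t-t_i\le\beta2^i.\tag{3}$$

**Sampling Structure.** For each rank $r$ we run a pipeline of rate $\delta/m$ with stages $0,\dots,I$, where $I=\lceil\log_2n\rceil$. We call it the *sieve* of rank $r$. A version of stage $i$ stores a set $P_i$ of at most $2^i$ elements and a subset $U_i$ that is passed to the next stage.

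A *sample of stage $i$* is the set obtained from $mr$ independent draws. Each draw equals any given element of $P_i$ with probability $2^{-i}$, and is blank with the remaining probability.

> **Algorithm 1: The sieve of rank $r$**
>
> **SIEVESTAGE$(i)$**, started at time $t$, with a parent started at time $t'$:
> 1. If $i=I$, set $P_i=V_t$. Otherwise set $P_i=(U_{i+1}\cap V_t)\cup(V_t\setminus V_{t'})$.
> 2. Take $L/\delta$ independent samples of stage $i$ and run GREEDY$(\cdot,r)$ on each.
> 3. Let $U_i$ contain the elements of $P_i$ that at least one of these lists fails to dominate.
> 4. If $|U_i|\ge2^{i-2}$, reset $U_i$ to $\varnothing$.
>
> **DRAW$(r)$**, called at time $t$:
> 1. In each of $L$ rounds, take a fresh sample of every stage in the current chain.
> 2. Return all sampled elements that belong to $V_t$.

For $i<I$ we have $|P_i|\le2^{i-1}+2(p_{i+1}-1)\le2^i$, as required. DRAW makes no queries and returns at most $L^2mr=\delta^2\Lambda r$ elements.

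**Block Repair.** REPAIR receives a block $B$, a disjoint context $E$, and a set $C$ of new elements. Its parameters satisfy
$$|B|\le R,\qquad \tau>0,\qquad F(b\mid E)\le\tau\ \ (b\in B),\qquad \nu\text{ divides }R,\qquad |C|\le d:=\delta^2\nu\in\mathbb N.\tag{4}$$
It looks for a large part of $B$ that keeps its value in the context $E\cup C$.

> **Algorithm 2: REPAIR$(B,E,C,\tau,R,\nu)$**
> 1. If $F(B\mid E)\le0$, return $\varnothing$.
> 2. Put $D_0=\tau|B|-F(B\mid E)$ and $D(X)=\tau|X|-F(X\mid E\cup C)$.
> 3. Split $B\setminus C$ into $\nu$ groups of size at most $R/\nu$. Set $A=\varnothing$.
> 4. For each group $X$ in turn, add $X$ to $A$ if $D(A\cup X)-D(A)\le\tau R/(\delta\nu)$.
> 5. For $j=1,\dots,2\log_2(1/\delta)$, put $\lambda_j=2^{-j}\tau R/(\delta d)$ and scan the groups of $A$. Remove a group $X$ if $D(A)>D_0$ and $D(A)-D(A\setminus X)>\lambda_j$.
> 6. Return $A$.

**Assembling the Solution.** A final pipeline, of rate $\delta$, has one stage for each rank $r$, with index $\log_2r$. It is served after the sieves. Put $R_1=0$ and $R_r=\Lambda r/2$ for $r\ge2$. The stage of rank $r$ *owns* the positions $i$ with $R_r<i\le\min\{\Lambda r,k\}$. Every position in $\{1,\dots,k\}$ has exactly one owner.

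> **Algorithm 3: Assembly and output**
>
> **ASSEMBLE$(r)$**, started at time $t$, with $K_{2\bar k}=\varnothing$:
> 1. Set $C_r=\text{DRAW}(r)$ and $Q_r=C_r\cup(K_{2r}\cap V_t)$.
> 2. Compute $\Sigma^r=\text{GREEDY}(Q_r,\Lambda r)$, with thresholds $\tau^r_i$.
> 3. Let $K_r=E_{r,r}=\Sigma^r_{R_r}$, and let $B_{r,r}$ be the set of elements in the owned positions. Put $\bar\tau_r=(1+\delta)\tau^r_{R_r+1}+\theta$.
> 4. For every rank $q>r$, set $E_{q,r}=E_{q,2r}\cup C_r$ and $B_{q,r}=\text{REPAIR}(B_{q,2r},E_{q,2r},C_r,\bar\tau_q,R_q,\Lambda r)$.
>
> **INSTANCEOUTPUT:** return $V_t\cap\bigcup_qB_{q,1}$.

Data of higher ranks are read from the ancestors of the version. Each call to REPAIR satisfies (4): we have $K_q\subseteq E_{q,2r}$, the list $\Sigma^q$ dominates its own elements, and $\Lambda r$ divides $R_q$.

### 4.2 Choosing the Value of $H$

EXCHANGEREG keeps an instance for each $H=2^p$, $p\in\mathbb Z$, created when first needed. It sends the insertion and the deletion of $e$ to the instances with
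$$\frac{\epsilon H}{4k}<F(e)\le H.$$
There are at most $L$ of them. If no active singleton has positive profit, the algorithm returns $\varnothing$. Otherwise it takes the instance with $H/2<\max_{e\in V_t}F(e)\le H$, and returns the better of its output and $\varnothing$.

## 5 Theoretical Analysis

This section states the steps of the analysis. All proofs are in Appendix A. For sets $P$ and $A$, define
$$G_j(P\mid A)=\max\{F(T\mid A):T\subseteq P\setminus A,\ |T|\le j\},\qquad \mu_j(P\mid A)=G_j(P\mid A)-G_{j-1}(P\mid A)\ge0.$$
We omit $A$ when it is empty, and call $(\mu_j(P))_{j\ge1}$ the *profile* of $P$.

**Lemma 5.1.** *For all integers $j\ge1$ and $s\ge0$:*

- *(a) $\mu_{j+1}(P\mid A)\le\mu_j(P\mid A)$.*
- *(b) If $|P\setminus Q|\le s$, then $\mu_{j+s}(P\mid A)\le\mu_j(Q\mid A)$.*
- *(c) If $A\subseteq A'$ and $|A'\setminus A|\le s$, then $\mu_{j+s}(P\mid A)\le\mu_j(P\mid A')\le\mu_j(P\mid A)$.*
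- *(d) The function $P\mapsto G_j(P\mid A)$ is monotone and submodular.*

We compare two profiles after a shift of $s$ positions:
$$\operatorname{gap}_{r,s}(P,Q)=\sum_{s<j\le r}\big(\mu_j(P)-\mu_{j-s}(Q)\big)_+ .$$
A noninteger shift is rounded down. By Lemma 5.1, the gap is nonincreasing in $s$ and vanishes when $|P\setminus Q|\le s$. The inequality $(x+y)_+\le x_++y_+$ gives
$$\operatorname{gap}_{r,s+s'}(P,Q)\le\operatorname{gap}_{r,s}(P,X)+\operatorname{gap}_{r,s'}(X,Q).\tag{5}$$

Now fix an instance and put $\eta_r(W)=\delta G_r(W)+r\theta$. A list can stand in for the elements it dominates. The error is controlled by any set $W$ that contains most of the list.

**Lemma 5.2.** *Let $\Sigma=\mathrm{GREEDY}(P,r)$ dominate every element of $N$, and let $|\Sigma_r\setminus W|\le a$. Then $\operatorname{gap}_{r,a}(X\cup N,\,X\cup\Sigma_r)\le\eta_r(W)$ for every set $X$.*

A version of a sieve stage is *sound* if each $e\in P_i\setminus U_i$ is dominated by the list of a fresh sample with probability at least $1-\delta$. A set $C$ returned by DRAW$(r)$ at time $t$ is *faithful* if
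$$\operatorname{gap}_{r,\,2L^2\delta r}(W,C)\le L\,\eta_r(W)\qquad\text{whenever }|W\triangle V_t|\le\delta r.$$
The quantifier over $W$ covers every way in which the adversary can choose the next $\delta r$ updates.

**Lemma 5.3.** *Conditional on any history, a new sieve version is sound with probability at least $1-2^{-L}$. Conditional on any history in which the current chain is sound, DRAW$(r)$ returns a faithful set with probability at least $1-2^{-L}$.*

Write $\Delta=G_k(V_t)$ for the optimum of the instance. The blocks, as originally computed, account for almost all of $\Delta$.

**Lemma 5.4.** *If every $C_r$ in the current assembly chain is faithful, then*
$$\sum_rF(B_{r,r}\mid K_r)\ge\Delta-O(L^3\delta)(\Delta+H).$$

Repairs preserve almost all of this value, at a cost that does not depend on the size of the block.

**Lemma 5.5.** *Under (4), REPAIR makes $O(\nu\log(1/\delta))$ queries and returns a set $A\subseteq B\setminus C$ with*
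$$F(A\mid E\cup C)\ge F(B\mid E)-3\delta\tau R.$$

The final context of a block contains all blocks of smaller rank. Submodularity therefore allows us to add up their values.

**Theorem 5.6.** *An instance makes $O(L^6\delta^{-5})$ queries per update, and its output $S$ is feasible. If every $C_r$ in the current assembly chain is faithful, then $F(S)\ge\Delta-O(L^3\delta)(\Delta+H)$.*

The choice of $H$ in Section 4.2 now gives the main result.

**Theorem 5.7.** *Let $f$ be gross substitutes and let $\ell$ be modular. EXCHANGEREG maintains a set $S_t\subseteq V_t$ with $|S_t|\le k$ using*
$$O\big(\epsilon^{-5}\log^{27}(n/(\epsilon\zeta))\big)$$
*value queries per update in the worst case. Against an adaptive adversary, for every $T$, with probability at least $1-T\zeta$,*
$$f(S_t)-\ell(S_t)\ge(1-\epsilon)\big(f(O_t)-\ell(O_t)\big)\qquad\text{for all }t\le T.$$
*Against an oblivious adversary, $\mathbb E[F(S_t)]\ge(1-\epsilon)(1-\zeta)F(O_t)$ at every time $t$.*

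## 6 Lower Bounds

A *unit-demand* valuation has the form $S\mapsto\max_{e\in S}w_e$ with $w\ge0$. The *merge* of valuations $f$ and $g$ is
$$S\mapsto\max_{T\subseteq S}\{f(T)+g(S\setminus T)\},$$
where each valuation ignores items outside its ground set. It describes two users who divide the selected items optimally. A *minor* of $f$ is a restriction of $f(\cdot\mid A)$ to some items outside $A$. It describes a user who is endowed with $A$.

Call a class of valuations *closed* if it contains all unit-demand valuations and is closed under renaming items, merging and taking minors. Gross substitutes form a closed class (Hatfield & Milgrom, 2005; Lehmann et al., 2006).

**Theorem 6.1.** *If a closed class contains a submodular valuation that is not gross substitutes, then it contains a positive multiple of every valuation.*

**Corollary 6.2 (Dichotomy).** *Consider the fully dynamic regularized problem over the submodular members of a closed class. If all of them are gross substitutes, then Theorem 5.7 applies. Otherwise, for every constant $\rho\in(0,1]$, achieving $F(S_t)\ge\rho F(O_t)$ with probability $2/3$ requires $2^{\Omega(k)}$ amortized queries per update, already on a sequence of $2k$ insertions.*

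On the tractable side, the bound of Theorem 5.7 cannot be made polylogarithmic in $1/\epsilon$.

**Theorem 6.3.** *Let $n>k$ and $q=\min\{k,\lfloor1/(2\sqrt\epsilon)\rfloor\}$. Suppose an algorithm maintains a $(1-\epsilon)$-approximation for assignment utilities with probability $2/3$ at each time. Then its worst-case number of queries per update is at least $2q/3-1$. In particular, exact maintenance needs $\Omega(k)$ queries in the worst case.*

## 7 Conclusion

For gross substitutes, the regularized objective can be maintained to within $1-\epsilon$ with polylogarithmically many queries per update. Among closed classes, admitting any further submodular utility makes every constant ratio exponentially expensive. It remains open whether the scheme can be made deterministic, and where the correct exponent of $1/\epsilon$ lies between $1/2$ and $5$.

---

# Appendix

## A Omitted Proofs

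### A.1 Records and Profiles

Let $\pi$ map records to items. We check (1) for the function $X\mapsto f(\pi(X))$. Let $x\in X\setminus Y$.

- If $X-x$ contains another record of the item $\pi(x)$, move $x$ to $Y$ and use monotonicity.
- Otherwise, if $Y$ contains a record of that item, exchange it with $x$. Neither value changes.
- In the remaining case, apply (1) to $\pi(X)$, $\pi(Y)$ and $\pi(x)$, and perform the resulting move or exchange on records. The two new images contain the two sets supplied by (1), so monotonicity gives the inequality.

Costs are modular on records, so $F$ also satisfies (1).

**Proof of Lemma 5.1.** By passing to $F(\cdot\mid A)$, we may assume $A=\varnothing$. Adjoin dummy elements that never affect $F$. This preserves (1) and lets us pad a maximizer for $G_j$ to size exactly $j$.

Applying (E1) to maximizers of sizes $j-1$ and $j+1$ gives $G_{j-1}(P)+G_{j+1}(P)\le2G_j(P)$. This is (a).

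Let $e\notin P$, and put $a_j=G_j(P)$ and $b_j=F(e)+G_j(P\mid e)$. Thus $b_j$ is attained by a set of size $j+1$ containing $e$.

Apply (E1) to maximizers for $b_{j-1}$ and $a_{j+1}$. The moved element is not $e$, so $b_{j-1}+a_{j+1}\le b_j+a_j$. Next apply it to maximizers for $a_{j-1}$ and $b_j$. Whether or not the moved element is $e$, we get $a_{j-1}+b_j\le a_j+b_{j-1}$. Hence
$$\mu_j(P)\ge\mu_j(P\mid e)\ge\mu_{j+1}(P).$$

For $j\ge1$ we have $G_j(P+e)=\max\{a_j,b_{j-1}\}$. An increment of the maximum of two sequences lies between their increments. So $\mu_{j+1}(P+e)$ lies between $\mu_{j+1}(P)$ and $\mu_j(P\mid e)$. Together with $\mu_1(P+e)\ge\mu_1(P)$, this gives
$$\mu_j(P+e)\ge\mu_j(P)\ge\mu_j(P\mid e)\ge\mu_{j+1}(P+e)\ge\mu_{j+1}(P).$$
Since $\mu_j(P+e\mid e)=\mu_j(P\mid e)$, these inequalities prove (b) and (c) for a change of one element. Iteration and (a) give the general statements.

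For (d), monotonicity is clear. It suffices to show
$$G_j(P+x+z)+G_j(P)\le G_j(P+x)+G_j(P+z)$$
for distinct $x,z\notin P$. Let $X$ and $Y$ be maximizers of size $j$ for the two terms on the left. If $x\notin X$, then $X$ is feasible for $P+z$ and $Y$ is feasible for $P+x$. Otherwise (E2) supplies $X-x+y$ and $Y+x-y$, which are feasible for $P+z$ and $P+x$, respectively. □

### A.2 Properties of Threshold Lists

Let $\Sigma=\mathrm{GREEDY}(P,r)$. If $\Sigma$ dominates all elements of $N$, then Lemma 5.1(c) and (2) give
$$\mu_{i-a}(N\mid\Sigma_a)\le\mu_1(N\mid\Sigma_{i-1})\le(1+\delta)\tau_i+\theta\qquad(0\le a<i\le r).\tag{6}$$
Moreover, if $|\Sigma_r\setminus W|\le a$, then
$$\sum_{a<i\le r}\tau_i\le\sum_{i:\,e_i\in W}\tau_i\le F(\Sigma_r\cap W)\le G_r(W).\tag{7}$$
The first inequality in (7) holds because the thresholds are nonincreasing, and the second follows from submodularity.

**Proof of Lemma 5.2.** We may assume that $a$ is an integer smaller than $r$. Put $K=\Sigma_a$ and $S=\Sigma_r$. The list dominates $S\cup N$, and $G_{r-a}(S\mid K)\ge\sum_{i>a}\tau_i$. By (6) and (7),
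$$G_{r-a}(S\cup N\mid K)-G_{r-a}(S\mid K)\le\delta\sum_{i>a}\tau_i+r\theta\le\eta_r(W).$$
By Lemma 5.1(d), the bound persists when $X$ is added to both sets. That is,
$$\sum_{j=1}^{r-a}\big[\mu_j(X\cup S\cup N\mid K)-\mu_j(X\cup S\mid K)\big]\le\eta_r(W).$$
By Lemma 5.1(b) and (c), the $j$-th summand is nonnegative and is at least $\mu_{j+a}(X\cup N)-\mu_j(X\cup S)$. □

### A.3 Properties of the Sieve

**Proof of Lemma 5.3.**

*Soundness.* Fix $P_i$. There are at most $(nh+1)^r\le e^{Lr}$ possible lists. Call a list *bad* if it leaves at least $2^{i-2}\delta/L$ elements of $P_i$ undominated.

A list dominates the sample that produced it. A fixed bad list can therefore be produced only if all $mr$ draws miss its undominated elements. This has probability at most $\exp(-mr\delta/(4L))=e^{-2Lr}$. So, except with probability $(L/\delta)e^{-L}$, none of the computed lists is bad, and $U_i$ is not reset.

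Now take an element that a fresh list fails to dominate with probability greater than $\delta$. All $L/\delta$ lists dominate it with probability at most $e^{-L}$. The version is thus unsound with probability at most $(L/\delta+n)e^{-L}\le2^{-L}$.

*Every active element lies in some $P_i\setminus U_i$ of the current chain.* Suppose $e\in V_t$ lies in none. We show by downward induction that either $e\in U_i$ or $e$ was inserted after time $t_i$.

If $e$ was inserted by time $t_i$, then it was active at that time. It then belongs to $P_i$, directly when $i=I$ and by the induction hypothesis otherwise. Hence $e\in U_i$, which completes the induction. At stage $0$ this is a contradiction, since $U_0=\varnothing$ and $t_0=t$.

*Faithfulness.* Before the draw, fix a maximizer $O$ for $G_r(V_t)$. The first $r$ terms of the profile of $O$ are termwise at most those of $V_t$ and have the same sum, so they are equal. Partition $O$ into sets $O^i\subseteq P_i\setminus U_i$.

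Consider one round. For the analysis only, let $S^i$ be the set selected by GREEDY$(\cdot,r)$ from the sample of stage $i$. Let $N^i\subseteq O^i$ consist of the elements dominated by that list. Let $Z$ be $\sum_i|O^i\setminus N^i|$ plus the number of draws in the round that return an inactive element.

By soundness, the first term has expectation at most $\delta r$. By (3), each draw is inactive with probability at most $\delta/m$. Thus $\mathbb E Z\le(I+2)\delta r$. By Markov's inequality, with probability at least $1-2^{-L}$ some round has $Z\le2(I+2)\delta r$.

Fix such a round and any $W$ with $|W\triangle V_t|\le\delta r$. Put $a=Z+\delta r\le2L\delta r$. We pass from $W$ to $C$ in three steps.

1. Pass from $W$ to $V_t$, then to $O$, and then to $\bigcup_iN^i$. The total shift is at most $a$ and the gap is zero.
2. Replace $N^i$ by $S^i$, one stage at a time. Since $|S^i\setminus W|\le a$, Lemma 5.2 gives shift $a$ and gap at most $\eta_r(W)$ for each stage.
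3. Pass from $\bigcup_iS^i$ to $C$. At most $Z\le a$ elements are missing, so shift $a$ gives gap zero.

By (5), the total shift is at most $(I+3)a\le2L^2\delta r$ and the total gap is at most $L\eta_r(W)$. □

The empty initial versions are sound. The initial sets $C_r=\varnothing$ are faithful because $V_0=\varnothing$.

### A.4 The Value of the Blocks

In the current assembly chain, let $t_r$ now denote the starting time of the version of rank $r$. By (3), $t-t_r\le\delta r$.

**Proof of Lemma 5.4.** For a rank $w$, let $J_w=\{i:w/2<i\le\min\{w,k\}\}$. These windows partition $\{1,\dots,k\}$. All positions in $J_w$ are owned by the rank $\sigma=\max\{1,w/\Lambda\}$. Since $w<2k$, Lemma 5.1(a) gives
$$\eta:=\eta_w(V_t)\le2\delta(\Delta+H).$$
The set $C_w$ is faithful and is contained in $Q_w$. Hence $\operatorname{gap}_{w,\,2L^2\delta w}(V_t,Q_w)\le L\eta$.

Consider a rank $r$ with $2\sigma\le r\le w$. Then $R_r\ge w$, so $\Sigma^r_w\subseteq K_r$. The first $w$ positions of $\Sigma^r$ form the list GREEDY$(Q_r,w)$. At most $\delta w$ of its elements lie outside $V_t$. The others were active at time $t_{r/2}\in[t_r,t]$, and so belong to $Q_{r/2}$. Lemma 5.2 and (5) give
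$$\operatorname{gap}_{w,\,2\delta w}(Q_r,Q_{r/2})\le\eta.$$
There are at most $L$ such ranks. With $s=\lfloor4L^2\delta w\rfloor$, we obtain $\operatorname{gap}_{w,s}(V_t,Q_\sigma)\le2L\eta$.

For $i\in J_w$ we have $\mu_i(V_t)\le\Delta/i\le2\Delta/w$. Use this bound for the first $s$ positions of $J_w$, and compare every later position $i$ with position $i-s\in J_w$. Together with (6), this gives
$$\sum_{i\in J_w}\mu_i(V_t)\le8L^2\delta\Delta+2L\eta+\sum_{i\in J_w}\mu_i(Q_\sigma)\le O(L^2\delta)(\Delta+H)+\sum_{i\in J_w}\big((1+\delta)\tau^\sigma_i+\theta\big).$$

Sum over the at most $L$ windows. The left sides add up to $\Delta$, and $k\theta=\delta H$. The thresholds in the positions owned by $r$ add up to at most $F(B_{r,r}\mid K_r)$. Therefore
$$\Delta\le(1+\delta)\sum_rF(B_{r,r}\mid K_r)+O(L^3\delta)(\Delta+H),$$
which implies the lemma. □

### A.5 Block Repair

For a context $E'\supseteq E$ and a set $X\subseteq B\setminus E'$, define the *deficit*
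$$D_{E'}(X)=\tau|X|-F(X\mid E').$$
By (4) and submodularity, $D_{E'}$ is normalized, monotone and supermodular. In Algorithm 2, $D=D_{E\cup C}$ and $D_0=D_E(B)$. We first show that a repair removing at most $d$ elements exists.

**Lemma A.1.** *For such $E'$ and $X$, there is a set $X'\subseteq X\setminus C$ with $|X\setminus X'|\le d$ and $D_{E'\cup C}(X')\le D_{E'}(X)$.*

*Proof.* Add the elements of $C\setminus E'$ to the context one at a time. It suffices to treat one element $e$, removing at most one member of $X$.

If $e\in X$, then $F(X-e\mid E'+e)=F(X\mid E')-F(e\mid E')\ge F(X\mid E')-\tau$.

If $e\notin X$, apply (1) to the sets $E'+e$ and $E'\cup X$ and the element $e$. Either $F(X\mid E'+e)\ge F(X\mid E')$, or some $y\in X$ satisfies
$$F(X-y\mid E'+e)\ge F(X\mid E')-F(y\mid E')\ge F(X\mid E')-\tau.$$
In each case the deficit does not increase. □

**Proof of Lemma 5.5.** The query bound is immediate. If the procedure returns in step 1, so is the value bound. Otherwise $D_0\le\tau R$.

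*Step 4 rejects at most $d+\delta\nu$ groups.* Let $A$ be the accepted set at the end of this step, and let $Z$ be the union of the rejected groups. By supermodularity, each rejected group $X$ still satisfies $D(A\cup X)-D(A)>\tau R/(\delta\nu)$.

Apply Lemma A.1 to $Z$ in the context $E\cup A$. It gives a set $Z'\subseteq Z$ with $|Z\setminus Z'|\le d$ and
$$D(A\cup Z')-D(A)\le D_E(A\cup Z)-D_E(A)\le D_0\le\tau R.$$
By monotonicity and supermodularity, the left side is at least the sum of $D(A\cup X)-D(A)$ over the rejected groups contained in $Z'$. There are thus at most $\delta\nu$ such groups. At most $d$ other groups were rejected.

*Each pass of step 5 removes at most $2d$ groups.* We prove this together with the bound $D(A)\le D_0+d\lambda_j$ at the end of pass $j$.

Before pass $j$ we have $D(A)\le D_0+2d\lambda_j$. For $j=1$ this holds because step 4 ensures $D(A)\le\tau R/\delta$, and for larger $j$ it is the induction hypothesis. Each removal lowers $D(A)$ by more than $\lambda_j$, and removals stop once $D(A)\le D_0$. So there are at most $2d$ of them.

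If $D(A)\le D_0$ at the end of the pass, the bound holds. Otherwise, supermodularity shows that every remaining group $X$ has $D(A)-D(A\setminus X)\le\lambda_j$. Lemma A.1, applied to $B$ in the context $E$, gives a set $B'$ with $D(B')\le D_0$ that contains all but at most $d$ of the groups. Removing the exceptional groups from $A$ lowers its deficit by at most $d\lambda_j$, again by supermodularity, and leaves a subset of $B'$. Hence $D(A)\le D_0+d\lambda_j$.

*The returned set.* After the last pass, $D(A)\le D_0+\delta\tau R$. Since $d=\delta^2\nu\le\delta^2R$ and $\delta\le1/32$,
$$|B\setminus A|\le d+\frac R\nu\big(d+\delta\nu+4d\log_2(1/\delta)\big)\le2\delta R.$$
Therefore
$$F(A\mid E\cup C)=\tau|A|-D(A)\ge F(B\mid E)-\tau|B\setminus A|-\delta\tau R\ge F(B\mid E)-3\delta\tau R.\qquad\square$$

### A.6 The Complete Algorithm

**Proof of Theorem 5.6.** The output consists of active elements, and each position in $\{1,\dots,k\}$ contributes at most one. So it is feasible.

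Put $B_q^\circ=B_{q,1}\cap V_t$. For $r<q$, induction on the definition of $Q_r$ gives
$$Q_r\subseteq K_q\cup C_{q/2}\cup\dots\cup C_r\subseteq E_{q,1}.$$
Also $B_{q,1}$ is disjoint from $E_{q,1}$. Adding the blocks in increasing order of rank and using submodularity, we get
$$F(S)\ge\sum_qF(B^\circ_q\mid E_{q,1}).$$

The block of rank $1$ is computed at time $t$ and is never repaired, so it loses nothing. Let $q\ge2$ with $B_{q,q}\ne\varnothing$, so that $R_q<k$. At most $\delta q\le R_q/2$ elements of $K_q$ are inactive. Inequality (7), applied to the first $R_q$ positions, gives $\tau^q_{R_q+1}R_q/2\le\Delta$. Hence $\bar\tau_qR_q\le4(\Delta+H)$.

The block undergoes at most $L$ repairs, each losing at most $3\delta\bar\tau_qR_q$. Removing its at most $\delta q$ inactive elements loses at most $\bar\tau_q$ for each. Thus
$$F(B_q^\circ\mid E_{q,1})\ge F(B_{q,q}\mid K_q)-O(L\delta)(\Delta+H).$$
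Summing over $q$ and applying Lemma 5.4 proves the value bound.

It remains to count queries.

- A version of sieve stage $i$ makes $O(2^ihL/\delta)$ queries over a period of at least $\delta2^i/(4m)$ updates. This is $O(L^4\delta^{-4})$ per update, and there are at most $L^2$ sieve stages in total.
- An assembly version of rank $r$ has $|Q_r|\le2\Lambda r$. It makes $O(\Lambda r(h+L\log(1/\delta)))=O(\Lambda rL/\delta)$ queries over a period of at least $\delta r/4$ updates. This is $O(L^5\delta^{-5})$ per update, and there are at most $L$ ranks.

The total is $O(L^6\delta^{-5})$ for every outcome of the random choices. □

**Proof of Theorem 5.7.** An update needs at most one singleton query and reaches at most $L$ instances. By Theorem 5.6, it costs $O(L^7\delta^{-5})=O(L^{27}\epsilon^{-5})$ queries.

An update starts at most $L^3$ sieve versions and draws in total, and $L^32^{-L}\le\zeta$. The bounds of Lemma 5.3 hold conditional on any history. So, with probability at least $1-T\zeta$, all versions started in the first $T$ updates are sound and all draws are faithful. Assume this event, and fix $t\le T$.

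If no active singleton has positive profit, then $F(O_t)=0$ by submodularity. Otherwise the chosen $H$ satisfies $H<2F(O_t)$. Every element of $O_t$ not admitted to this instance has singleton profit at most $\epsilon H/(4k)$. Removing these elements loses at most $\epsilon H/4$. The optimum $\Delta$ of the instance therefore satisfies
$$(1-\epsilon/2)F(O_t)\le\Delta\le F(O_t).$$
Since $L^3\delta\le\epsilon/L$, Theorem 5.6 gives $F(S_t)\ge(1-\epsilon/2-O(\epsilon/L))F(O_t)$. This is at least $(1-\epsilon)F(O_t)$ when $c$ is large enough.

For an oblivious sequence, the chosen instance and the starting times in all chains are fixed in advance. The guarantee at time $t$ then requires only that at most $L$ specified draws are faithful. These draws use at most $L^2$ specified sieve versions, so the guarantee fails with probability at most $\zeta$. Since $F(S_t)\ge0$ always, the bound on the expectation follows. □

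### A.7 The Dichotomy

We turn a violation of (E3) into an AND gate, and then build an arbitrary valuation from such gates.

**Proof of Theorem 6.1.** By (E3), the class contains a submodular valuation $v$ on $\{x,y,z\}$ with
$$v(xy)+v(z)>\max\{v(xz)+v(y),\,v(yz)+v(x)\}.$$
Put $a_{ij}=v(i)+v(j)-v(ij)\ge0$ and $a=\min\{a_{xz},a_{yz}\}$. The displayed inequality says that $\gamma:=a-a_{xy}>0$. Define prices
$$p_x=v(x)-a,\qquad p_y=v(y)-a,\qquad p_z=v(z)-a-\gamma.$$
Monotonicity gives $p_x,p_y\ge0$. Also $v(xz)+v(yz)\ge v(xyz)+v(z)\ge v(xy)+v(z)$. This rearranges to $v(z)\ge a_{xz}+a_{yz}-a_{xy}\ge a+\gamma$, so $p_z\ge0$.

The function $v-p$ equals $a$ on $\{x\}$ and on $\{y\}$. It equals $a+\gamma$ on $\{z\}$ and on $\{x,y\}$. Adding $x$ or $y$ to a set containing $z$ does not increase it. Consequently
$$u(S):=\max_{T\subseteq S}\{v(T)-p(T)\}$$
equals $a+\gamma$ if $z\in S$ or $\{x,y\}\subseteq S$, and is at most $a$ otherwise. We call $u$ a *gate* with inputs $x,y$ and output $z$. The gate is *satisfied* if it receives its output or both inputs.

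*The gate belongs to the class.* Take $M>v(xyz)$. For each $e\in\{x,y,z\}$, introduce an item $e'$ and a unit-demand valuation with value $M+p_e$ for $e$ and value $M$ for $e'$. Merge these three valuations with $v$, and evaluate the merge on $\{x,y,z\}\cup\{e':e\in S\}$.

By the choice of $M$, an optimal allocation gives each unit-demand valuation one of its two items. So $v$ receives a set $T\subseteq S$, and the best total for this $T$ is $3M+p(xyz)+v(T)-p(T)$. The minor endowed with $\{x,y,z\}$ is therefore $u$, up to renaming.

*Building a valuation $g$.* Choose $\kappa>0$ with $\kappa\sum_Tg(T)<\gamma$, and introduce one new item $o$. For each nonempty subset $T=\{e_1,\dots,e_s\}$ of the ground set of $g$, put $z_{T,0}=o$ and introduce:

- new items $z_{T,1},\dots,z_{T,s}$;
- for each $i\le s$, a gate with inputs $z_{T,i-1},e_i$ and output $z_{T,i}$;
- a *buyer*, which values only $z_{T,s}$, at $\kappa g(T)$.

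Merge all gates and buyers, and endow the result with all new items. Consider a set $S$ of original items. Giving every gate its own output satisfies all gates. An unsatisfied gate loses at least $\gamma$, which exceeds the total value of all buyers. So every optimal allocation satisfies all gates.

If the buyer for $T$ is served, the last gate for $T$ lacks its output and must hold both inputs. By backward induction, the gates for $T$ hold all of $T$ and the item $o$. Hence at most one buyer is served, and its set satisfies $T\subseteq S$. Conversely, any one such buyer can be served while all gates remain satisfied. The resulting minor is $S\mapsto\kappa\max_{T\subseteq S}g(T)=\kappa g(S)$. □

**Proof of Corollary 6.2.** Only the lower bound remains. We use the hard instance of Feige et al. (2011), shifted by a modular term. Take $2k$ items, a uniformly random subset $T$ of size $k$, and $b=\rho k/3$. Let
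$$F_T(S)=4b|S|-|S|^2+\Big(\big||S\cap T|-|S\setminus T|\big|-b\Big)_+^2 .$$
The mixed second differences of the last term are at most $2$, and those of $-|S|^2$ equal $-2$. So $F_T$ is submodular.

For a large enough $M$, the function $F_T(S)+M|S|$ is a submodular valuation. By Theorem 6.1 the class contains a multiple of it by some $\kappa>0$. By renaming, the same $\kappa$ works for all $T$. With uniform costs $\kappa M$, the profit is $\kappa F_T$.

Call $S$ *balanced* if $\big||S\cap T|-|S\setminus T|\big|\le b$. A balanced set has $F_T(S)=4b|S|-|S|^2\le4b^2$, whereas $F_T(T)\ge2bk$. No balanced set is therefore a $\rho$-approximation. By Hoeffding's inequality for sampling without replacement, a fixed set is unbalanced with probability at most $2e^{-b^2/(4k)}=2e^{-\rho^2k/36}$.

Insert all items and fix the random choices of an algorithm that makes at most $Q$ queries. Run it with the answers that balanced sets would receive. Its queries and its final output are then independent of $T$. If all these sets are balanced, the true execution is identical and the algorithm fails. Its success probability is thus at most $2(Q+1)e^{-\rho^2k/36}$, which forces $Q/(2k)=2^{\Omega(k)}$. □

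### A.8 The Dependence on the Accuracy

**Proof of Theorem 6.3.** There are $q$ slots and items $e_1,\dots,e_q,e^\star$. Put $M=2q+1$ and choose $i^\star\in\{1,\dots,q\}$ uniformly at random.

- Item $e_i$ can fill only slot $i$, with weight $M$. Its cost is $M-2i$.
- Item $e^\star$ can fill any slot $i$, with weight $2i+\mathbf 1[i=i^\star]$. Its cost is zero.

Let $f(S)$ be the maximum weight of an assignment of items of $S$ to distinct slots. This is a merge of unit-demand valuations, one for each slot.

If $e^\star\in S$ and $j$ is the largest index with $e_j\notin S$, then
$$F(S)=\sum_{i:\,e_i\in S}2i+2j+\mathbf 1[j=i^\star].$$
If $e^\star\notin S$, or if no such index exists, then $F(S)=\sum_{i:\,e_i\in S}2i$.

The unique optimum is therefore $\{e^\star\}\cup\{e_i:i\ne i^\star\}$. It has size $q\le k$ and profit $q^2+q+1\le3q^2<1/\epsilon$. Profits are integers, so a $(1-\epsilon)$-approximation must equal this set.

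Insert $e_1,\dots,e_q$ and then $e^\star$. Queries made before the last insertion reveal nothing about $i^\star$. Each later query reveals at most whether $i^\star$ equals one index determined by the query. With $Q$ such queries, the algorithm identifies $i^\star$ with probability at most $(Q+1)/q$. Success with probability $2/3$ thus requires $Q\ge2q/3-1$. □
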